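# A short proof of the ℓ₁-oracle inequality for the Lasso in mixtures of Gaussian regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ℓ₁-penalized maximum likelihood estimator in a finite mixture of Gaussian regressions with fixed design. The component means at the design points are bounded, the variances are bounded above and below, the proportions are bounded below, and the true density belongs to the model. We give a short, self-contained proof of Meynet's ℓ₁-oracle inequality for the Kullback–Leibler loss, for every sample size $n\ge2$. For $n=1$ we show that her statement fails. The proof keeps the penalty inside the supremum of the empirical process and applies one contraction argument. It needs no truncation, entropy bound, chaining, concentration of suprema or model selection theorem. It also gives a stronger inequality, valid for all $n\geq 1$: the leading constant is 1, and the condition on the regularization parameter involves neither $\ln n$ nor the number of components.

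**Mathematics Subject Classification.** 62G08, 62H30.

**Keywords and phrases.** Mixture of Gaussian regressions, Lasso, ℓ₁-oracle inequality, contraction inequality.

## 1. Introduction

When a response is regressed on more covariates than there are observations, the Lasso [11] is a standard estimator. Its guarantees are of two kinds. Those expressed through the number of non-zero coefficients usually require conditions on the Gram matrix. Those expressed through the ℓ₁-norm of the coefficients have slower rates but hold for any design, as Massart and Meynet [5] showed for Gaussian linear regression.

If the sample comes from several sub-populations, it is natural to replace the linear model by a mixture of $K$ regressions. Städler, Bühlmann and van de Geer [10] proved a guarantee of the first kind in this model. Meynet [8, Thm. 3.1] proved one of the second kind, assuming only that the parameters are bounded. With $n$ observations and $p$ covariates, her regularization parameter is of order

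$$K(\ln n)^2\sqrt{\ln(2p+1)/n}.$$

Her proof truncates the responses and treats each ℓ₁-ball by an entropy bound, chaining and a concentration inequality. It then combines the balls in a model selection theorem and estimates separately the risk on the event removed by truncation. The extensions to multivariate responses by Devijver [2] and to mixtures of experts by Nguyen *et al.* [9] follow the same plan.

Other work uses contraction in place of entropy. Chi [1] proved multivariate comparison inequalities for Rademacher averages in order to study the Lasso with several linear predictors. Van de Geer [12] showed that the order $\sqrt{\ln p/n}$ suffices in a class of models that includes mixture regression. She derives a multivariate contraction theorem from Talagrand's majorizing measure theorem, then applies a deviation inequality and peeling. Her oracle inequalities assume margin and compatibility conditions. Maurer [6], extending an argument of Meir and Zhang [7], later gave an elementary vector contraction inequality, which has been applied to Gaussian mixtures in [13].

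Applying such an inequality to each ℓ₁-ball would replace the entropy computation, but one would still have to combine the balls. We avoid the balls altogether. The contraction argument of [6, 7] allows an arbitrary function to be added inside the supremum, and we take this function to be minus the penalty. Carrying a negative term through symmetrization and contraction is an idea familiar from offset Rademacher complexities [4]. What remains is a linear problem. Its supremum is zero outside a small event, and on that event a projection and the Cauchy–Schwarz inequality suffice. The comparison argument is therefore not new; our contribution is the reduction of Meynet's theorem to it.

Section 2 fixes the framework. Section 3 states our inequality and that of [8]. Section 4 proves both from two lemmas, which are proved in Section 5.

## 2. Notations and framework

### 2.1. The models

Let $x_1,\dots,x_n\in\mathbb R^p$ be fixed, and let $X$ be the $n\times p$ matrix with rows $x_i^T$. A parameter $\psi=(\mu_k,\sigma_k,\pi_k)_{1\le k\le K}$ consists of vectors $\mu_k\in\mathbb R^p$, standard deviations $\sigma_k>0$, and proportions $\pi_k>0$ summing to one. It defines the conditional density

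$$s_\psi(y|x)=\sum_{k=1}^K\frac{\pi_k}{\sqrt{2\pi}\,\sigma_k}\exp\Big(-\frac{(y-\mu_k^Tx)^2}{2\sigma_k^2}\Big).$$

The responses $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density $s_0(\cdot|x_i)$. We measure the size of the design by

$$\|x\|_{\rm col}=\max_{j\le p}\Big(\frac1n\sum_{i=1}^n x_{ij}^2\Big)^{1/2}\ \le\ \|x\|_{\max,n}=\Big(\frac1n\sum_{i=1}^n\max_{j\le p}x_{ij}^2\Big)^{1/2}.$$

### 2.2. Boundedness assumption

Fix positive numbers $A_\mu,a_\sigma,A_\sigma,a_\pi$. Let $\Psi$ be any set of parameters such that, for all $\psi\in\Psi$, $k\le K$ and $i\le n$,

$$|\mu_k^Tx_i|\le A_\mu,\qquad a_\sigma\le\sigma_k\le A_\sigma,\qquad \pi_k\ge a_\pi. \tag{2.1}$$

As in [8], we assume that $s_0=s_{\psi_0}$ for some $\psi_0\in\Psi$. We put

$$\rho=\frac{\max(2A_\mu,A_\sigma)}{a_\sigma}\ \ge 1 .$$

In [8] the condition on the means reads $a_\mu\le|\mu_k^Tx|\le A_\mu$, with $a_\mu>0$, and is written for all $x\in\mathbb R^p$. Since no vector satisfies this at $x=0$, it has to be read on the design points, or on some set containing them. Every such reading is covered by (2.1).

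### 2.3. The Lasso estimator

Write $|s_\psi|_1=\sum_k\|\mu_k\|_1$. For $\lambda>0$, the Lasso is $\widehat s(\lambda)=s_{\widehat\psi}$, where $\widehat\psi$ is any measurable minimizer over $\Psi$ of

$$-\frac1n\sum_{i=1}^n\ln s_\psi(Y_i|x_i)+\lambda|s_\psi|_1. \tag{2.2}$$

The loss is

$$\mathrm{KL}_n(s_0,s)=\frac1n\sum_{i=1}^n\int_{\mathbb R}s_0(y|x_i)\ln\frac{s_0(y|x_i)}{s(y|x_i)}\,dy .$$

## 3. An ℓ₁-oracle inequality for the Lasso

**Theorem 3.1.** *In the framework of Section 2, let $n\ge1$ and suppose that*

$$\lambda\ge\frac{24\rho}{a_\sigma}\,\|x\|_{\rm col}\sqrt{\frac{\ln(2p)}{n}}. \tag{3.1}$$

*Then*

$$\mathbb E\big[\mathrm{KL}_n(s_0,\widehat s(\lambda))\big]\le\inf_{\psi\in\Psi}\big(\mathrm{KL}_n(s_0,s_\psi)+\lambda|s_\psi|_1\big)+\frac K{\sqrt n}\Big(24\rho^2+6\ln\frac1{a_\pi}\Big). \tag{3.2}$$

Meynet's theorem follows, with her threshold for $\kappa$ and an explicit $\kappa'$.

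**Corollary 3.2** (Theorem 3.1 of [8]). *In the framework of Section 2, let $n\ge2$ and put $B=1+(A_\mu^2+A_\sigma^2\ln n)/a_\sigma^2$. Suppose that, for some $\kappa\ge360$,*

$$\lambda\ge\frac{\kappa B}{a_\sigma\wedge a_\pi}\sqrt{\frac Kn}\,\Big(1+\|x\|_{\max,n}\ln(n)\sqrt{K\ln(2p+1)}\Big). \tag{3.3}$$

*Then, with $\kappa'=102$ and for any $a_\mu\geq0$,*

$$\begin{aligned}\mathbb E\big[\mathrm{KL}_n(s_0,\widehat s(\lambda))\big]\le{}&(1+\kappa^{-1})\inf_{\psi\in\Psi}\big(\mathrm{KL}_n(s_0,s_\psi)+\lambda|s_\psi|_1\big)+\lambda\\&+\kappa'\sqrt{\frac Kn}\left[K\,\frac{1+(A_\mu+A_\sigma)^2}{a_\sigma\wedge a_\pi}\,B+a_\sigma e^{-\frac12\left(1+\frac{a_\mu^2}{2A_\sigma^2}\right)}\right].\end{aligned} \tag{3.4}$$

Remark 5.8 of [8] suggests that the factor $K$ in (3.3) might be lowered to $\sqrt K$. Condition (3.1) shows that it can be removed, as can the powers of $\ln n$. We make no claim of optimality for the remainder in (3.2).

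**Remark 3.3.** The condition $n\ge2$ is not stated in [8], but it is implicit there, since the chaining depth $\ln n/\ln2$ must be positive. The following example, which is not used in the proofs, shows that it cannot be dropped.

Take $n=p=x_1=1$, $K=2$, $a_\pi=1/2$, $A_\sigma=1$ and $a_\mu=A_\mu=a_\sigma=a\le1/3$. Let $\Psi$ be defined by (2.1) and $|\mu_k|\geq a_\mu$, and let $Y_1\sim\frac12\mathcal N(a,a^2)+\frac12\mathcal N(a,1)$. With $\kappa=360$ and equality in (3.3), the right-hand side of (3.4) is $O(1/a)$ as $a\to0$, for any fixed $\kappa'$.

With probability at least $1/3$ we have $|Y_1-a|\le a$. On this event $|Y_1-\widehat\mu_k|\le3a$, so maximizing the likelihood forces $\widehat\sigma_k\le3a$ for both $k$. Hence

$$-\ln\widehat s(\lambda)(y|1)\ge\ln(\sqrt{2\pi}\,a)+\frac{y^2/2-a^2}{18a^2}.$$

The law of $Y_1$ has second moment at least $1/2$ and entropy at most $\frac12\ln(2\pi e)$. The loss on this event is therefore at least $1/(72a^2)+\ln a-1$, and (3.4) fails for small $a$.

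## 4. Proof of Theorem 3.1

### 4.1. Statement of the lemmas

The first lemma replaces a penalized empirical process by a process that is linear in prescribed coordinates. It combines symmetrization with the argument of [6, 7], written for the supremum norm.

**Lemma 4.1.** *Let $T$ be a non-empty subset of a Euclidean space and let $h:T\to[0,\infty)$ be continuous. Let $(f_i,u_i)$, $1\le i\le n$, be independent random continuous maps from $T$ to $\mathbb R\times\mathbb R^d$. Suppose that $\sup_T|f_i|$ and $\sup_T\|u_i\|_\infty$ are integrable and that*

$$|f_i(t)-f_i(t')|\le\|u_i(t)-u_i(t')\|_\infty\qquad\text{for all }t,t'\in T. \tag{4.1}$$

*Let $\zeta_1,\dots,\zeta_n$ be uniform on $\{-1,1\}^d$, independent of each other and of these maps. Then*

$$\mathbb E\sup_{t\in T}\Big\{\sum_{i=1}^n\big(f_i(t)-\mathbb Ef_i(t)\big)-2h(t)\Big\}\le2\,\mathbb E\sup_{t\in T}\Big\{\sum_{i=1}^n\langle\zeta_i,u_i(t)\rangle-h(t)\Big\}.$$

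The second lemma handles the resulting linear problem.

**Lemma 4.2.** *Let $W_i=\varepsilon_i(1+|\xi_i|)$, $1\le i\le n$, where the $\varepsilon_i$ are uniform signs, the $\xi_i$ are standard Gaussian, and all these variables are independent. If $r\ge4\|x\|_{\rm col}\sqrt{n\ln(2p)}$, then*

$$\mathbb E\sup_{\mu:\ \|X\mu\|_\infty\le A_\mu}\big\{\langle W,X\mu\rangle-r\|\mu\|_1\big\}\le A_\mu\sqrt{2n}.$$

### 4.2. Proofs

#### 4.2.1. Proof of Theorem 3.1

**Step 1: reduction to one supremum.** Put

$$f_i(\psi)=\ln s_\psi(Y_i|x_i),\qquad \nu_n(\psi)=\frac1n\sum_{i=1}^n\big(f_i(\psi)-\mathbb Ef_i(\psi)\big),\qquad Z=\sup_{\psi\in\Psi}\big\{\nu_n(\psi)-\lambda|s_\psi|_1\big\}.$$

Up to a term that does not depend on $\psi$, the criterion (2.2) equals $\mathrm{KL}_n(s_0,s_\psi)-\nu_n(\psi)+\lambda|s_\psi|_1$. Hence, for every fixed $\psi\in\Psi$,

$$\mathrm{KL}_n(s_0,\widehat s(\lambda))\le\mathrm{KL}_n(s_0,s_\psi)+\lambda|s_\psi|_1-\nu_n(\psi)+Z.$$

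Since $\mathbb E\nu_n(\psi)=0$, it suffices to bound $\mathbb EZ$ by the last term of (3.2).

**Step 2: the Lipschitz condition.** Realize $Y_i$ as $\mu_{0,J_i}^Tx_i+\sigma_{0,J_i}\xi_i$, where the labels $J_i$ have law $(\pi_{0,k})_k$, the $\xi_i$ are standard Gaussian, and all are independent. Set $D_i=1+|\xi_i|$. For $\psi\in\Psi$ define

$$b_k=\ln\frac{\sigma_k}{a_\sigma\pi_k},\qquad \tau_k=\frac{a_\sigma^2}{\sigma_k^2},\qquad z_{ik}=\frac{Y_i-\mu_k^Tx_i}{a_\sigma}.$$

By (2.1), we have $0\le b_k\le\ln(\rho/a_\pi)$, $0<\tau_k\le1$, and $|z_{ik}|\le(2A_\mu+A_\sigma|\xi_i|)/a_\sigma\le\rho D_i$. In these coordinates,

$$f_i(\psi)=-\ln(\sqrt{2\pi}\,a_\sigma)+\ln\sum_{k=1}^K\exp\big(-b_k-\tfrac12\tau_kz_{ik}^2\big).$$

If every exponent in a sum of exponentials changes by at most $\delta$, the logarithm of the sum changes by at most $\delta$. Therefore, for $\psi,\psi'\in\Psi$,

$$|f_i(\psi)-f_i(\psi')|\le\max_{k\le K}\Big\{|b_k-b_k'|+\tfrac12\rho^2D_i^2\,|\tau_k-\tau_k'|+\frac{\rho D_i}{a_\sigma}\,|\mu_k^Tx_i-\mu_k'^Tx_i|\Big\}.$$

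So (4.1) holds with

$$u_i(\psi)=3\Big(b_k,\ \ \tfrac12\rho^2D_i^2\,\tau_k,\ \ \frac{\rho D_i}{a_\sigma}\,\mu_k^Tx_i\Big)_{1\le k\le K}\in\mathbb R^{3K}.$$

Both $|f_i|$ and $\|u_i\|_\infty$ are bounded on $\Psi$ by a constant multiple of $D_i^2$, which is integrable.

**Step 3: linearization.** Apply Lemma 4.1 with $T=\Psi$ and $h(\psi)=\frac{n\lambda}2\sum_k\|\mu_k\|_1$. On the right-hand side, take the supremum separately over each $b_k$, each $\tau_k$ and each $\mu_k$. The $K$ components give the same bound, so

$$n\,\mathbb EZ\le2K\Big[3\ln\frac\rho{a_\pi}\;\mathbb E\Big|\sum_i\varepsilon_i\Big|+\frac{3\rho^2}2\,\mathbb E\Big|\sum_i\varepsilon_iD_i^2\Big|+\frac{3\rho}{a_\sigma}\,\mathbb E\sup_{\|X\mu\|_\infty\le A_\mu}\big\{\langle W,X\mu\rangle-r\|\mu\|_1\big\}\Big].$$

Here the $\varepsilon_i$ are independent uniform signs, independent of the $\xi_i$, while $W_i=\varepsilon_iD_i$ and $r=n\lambda a_\sigma/(6\rho)$.

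By the Cauchy–Schwarz inequality, the first expectation is at most $\sqrt n$. The second is at most $6\sqrt n$, because $\mathbb ED_i^4\le8(1+\mathbb E\xi_i^4)=32$. Condition (3.1) is exactly the hypothesis of Lemma 4.2, so the third is at most $A_\mu\sqrt{2n}$. Using $A_\mu/a_\sigma\le\rho/2$ and $\ln\rho\le\rho^2/(2e)$, we get

$$\mathbb EZ\le\frac K{\sqrt n}\Big(6\ln\frac1{a_\pi}+\Big(\frac3e+18+3\sqrt2\Big)\rho^2\Big)\le\frac K{\sqrt n}\Big(6\ln\frac1{a_\pi}+24\rho^2\Big).\qquad\square$$

#### 4.2.2. Proof of Corollary 3.2

For $n\ge2$ we have $\ln n\ge1/2$, and hence $\rho\le\rho^2\le4B$. The right-hand side of (3.3) is at least $180\,(B/a_\sigma)\|x\|_{\rm col}\sqrt{\ln(2p)/n}$. Since $24\rho\le96B$, condition (3.1) holds. Moreover, $a_\pi\le1\le B$ gives

$$24\rho^2+6\ln\frac1{a_\pi}\le96B+\frac6{a_\pi}\le\frac{102\,B}{a_\sigma\wedge a_\pi}.$$

As the infimum in (3.2) is non-negative, (3.2) implies (3.4). $\square$

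## 5. Proofs of the lemmas

### 5.1. Proof of Lemma 4.1

By continuity, all suprema may be taken over a countable dense subset of $T$, so they are measurable. Let $(f_i')$ be an independent copy of $(f_i)$, and let the $\varepsilon_i$ be uniform signs, independent of each other and of everything else. By Jensen's inequality and the symmetry of $f_i-f_i'$, the left-hand side is at most

$$\mathbb E\sup_t\Big\{\sum_i\varepsilon_i\big(f_i(t)-f_i'(t)\big)-2h(t)\Big\}\le2\,\mathbb E\sup_t\Big\{\sum_i\varepsilon_if_i(t)-h(t)\Big\}.$$

We now condition on the maps and replace $\varepsilon_if_i$ by $\langle\zeta_i,u_i\rangle$, one index at a time. For $v\in\mathbb R^d$ we have $v_j=\mathbb E[\zeta_{ij}\langle\zeta_i,v\rangle]$, and so $\|v\|_\infty\le\mathbb E|\langle\zeta_i,v\rangle|$. Together with (4.1), this gives, for any $H:T\to\mathbb R$ that is bounded above,

$$\begin{aligned}\mathbb E_{\varepsilon_i}\sup_t\{H(t)+\varepsilon_if_i(t)\}&=\tfrac12\sup_{t,t'}\{H(t)+H(t')+f_i(t)-f_i(t')\}\\&\le\tfrac12\,\mathbb E_{\zeta_i}\sup_{t,t'}\{H(t)+H(t')+|\langle\zeta_i,u_i(t)-u_i(t')\rangle|\}\\&=\mathbb E_{\zeta_i}\sup_t\{H(t)+\langle\zeta_i,u_i(t)\rangle\}.\end{aligned}$$

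For the last equality, the absolute value can be dropped by exchanging $t$ and $t'$. The supremum then splits in two, and $-\zeta_i$ has the same law as $\zeta_i$.

Apply this for $i=1,\dots,n$, conditionally on the other signs, with

$$H=\sum_{l<i}\langle\zeta_l,u_l\rangle+\sum_{l>i}\varepsilon_lf_l-h.$$

Integrating over the maps completes the proof. $\square$

### 5.2. Proof of Lemma 4.2

We may assume that $X\ne0$. By convexity of $\cosh$, for all real $\theta$,

$$\mathbb Ee^{\theta W_i}=\mathbb E\cosh\big(\theta(1+|\xi_i|)\big)\le\tfrac12\cosh(2\theta)+\tfrac12\mathbb E\cosh(2\theta\xi_i)\le e^{2\theta^2}.$$

Let $E=\{\|X^TW\|_\infty>r\}$. Chernoff's bound for each of the $p$ coordinates of $X^TW$ gives

$$\mathbb P(E)\le2p\exp\Big(-\frac{r^2}{8n\|x\|_{\rm col}^2}\Big)\le\frac1{2p}.$$

Outside $E$ we have $\langle W,X\mu\rangle\le r\|\mu\|_1$ for every $\mu$, so the supremum is zero.

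Let $P$ be the orthogonal projection onto the range of $X$. Whenever $\|X\mu\|_\infty\le A_\mu$,

$$\langle W,X\mu\rangle=\langle PW,X\mu\rangle\le A_\mu\sqrt n\,\|PW\|_2.$$

The $W_i$ are independent and centered, with common variance at most $4$, so $\mathbb E\|PW\|_2^2\le4\operatorname{rank}X\le4p$. By the Cauchy–Schwarz inequality, the expected supremum is at most

$$A_\mu\sqrt n\;\mathbb E\big[\|PW\|_2\mathbf 1_E\big]\le A_\mu\sqrt n\,\sqrt{\frac{4p}{2p}}=A_\mu\sqrt{2n}.\qquad\square$$
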